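# A Sharp Regret Lower Bound for Stochastic Bayesian Optimization with Context-Averaged Upper Confidence Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Bayesian optimization maximizes the expectation of a black-box function over a $D_c$-dimensional context that is revealed after each decision. The algorithms SBO-KDE and DRBO-KDE average an upper confidence bound (UCB) over an estimated context density. Their regret bounds contain a term $T^{(2+D_c)/(4+D_c)}$, which is attributed to density estimation. We show that the averaging itself has a polynomial cost. Under a well-specified Matérn prior of smoothness $\nu>2$, maximizing the averaged UCB incurs Bayesian cumulative regret $\tilde\Omega(T^\kappa)$, where
$$\kappa=\frac12+\frac{D_c}{2(\nu-1)(2\nu+D_c)}.$$
This holds for every estimate of the context distribution, including the true one, and $\kappa\to(2+D_c)/(4+D_c)$ as $\nu\downarrow2$. We prove matching almost sure upper bounds on sample paths with a nondegenerate interior optimum. They hold in all dimensions after a standard exploration term is added, and without that term when the decision is scalar, $\nu\le5/2$ and $D_c\le4$.

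## 1 Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) model to decide where to evaluate an expensive function. Often the outcome $f(x,c)$ depends on a decision $x$ and on a random context $c$, such as demand, that is seen only afterwards. The goal is then to maximize the mean outcome.

Huang et al. (2024) studied this problem for a continuous context with unknown density. Their algorithm SBO-KDE fits a GP to $f$ and maximizes the average of its UCB under a kernel density estimate (KDE). DRBO-KDE takes the worst average over a total variation ball around that estimate. For both, the stated Bayesian cumulative regret (BCR) is
$$\tilde O\big(\sqrt{T\gamma_T}+T^{(2+D_c)/(4+D_c)}\big),$$
where $\gamma_T$ is the maximum information gain.

Both terms look improvable to $\sqrt T$. The second comes from estimating a density when only some of its integrals are needed. The first ignores the fact that queries cluster near the optimum. Without contexts, this clustering gives GP-UCB regret $\tilde O(\sqrt T)$ with high probability for sufficiently smooth Matérn priors (Iwazaki 2025).

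In this paper, we prove that such an improvement is impossible, and we find the exponent at which improvement stops. The averaged UCB keeps exploring until it has learned the slope $\nabla_xf(x,c)$ at every context, although only the mean slope matters. Learning the slope is a nonparametric regression problem whose effective sample size is the regret. The resulting lower bound survives any change of density estimator. By contrast, the UCB of the average has regret $\tilde O(\sqrt T)$ on the same sample paths, given a sufficiently accurate density.

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^{D_x}$ and $\mathcal C=[0,1]^{d}$, where $d=D_c\ge1$, and let $D=D_x+d$. The function $f$ is drawn from $\mathcal{GP}(0,k)$. In round $t$ the learner chooses $x_t\in\mathcal X$. It then observes an independent context $c_t\sim p$ and the value of $f$ at $z_t=(x_t,c_t)$, with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. We write $\mu_t$ and $\sigma_t$ for the posterior mean and standard deviation of $f$ before round $t$.

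### 2.2 Stochastic Bayesian Optimization

Let $g(x)=\int f(x,c)p(c)\,\mathrm dc$, and let $x^*$ maximize $g$. The cumulative regret and its expectation are
$$R_T=\sum_{t\le T}\big(g(x^*)-g(x_t)\big),\qquad \mathrm{BCR}(T)=\mathbb E R_T .$$

**The average of the UCB** and its robust versions were used by Kirschner et al. (2020) for finite context sets. Huang et al. (2024) extended them to continuous contexts. Micheli et al. (2025) replaced the KDE by the empirical distribution and a Wasserstein ball. They obtained $\tilde O(\sqrt T)$ regret in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel.

**The UCB of the average** treats $g(x)$ as a linear functional of $f$ and uses its own confidence interval. This is the approach of Kirschner and Krause (2019).

**Lower bounds** are known for BO without contexts. Scarlett (2018) proved $\mathrm{BCR}(T)=\Omega(\sqrt T)$ in one dimension. Scarlett, Bogunovic and Cevher (2017) obtained larger exponents for worst-case RKHS functions, which do not transfer to a GP prior. Wang and Zhang (2023) showed that GP-UCB is suboptimal over a Matérn RKHS when its effective optimism grows polynomially. Our bound holds under the learner's own prior, even with a constant exploration parameter. We know of no earlier lower bound above $\sqrt T$ for the setting studied here.

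### 2.3 Matérn Priors

**Assumption 1.** The kernel $k$ is a Matérn kernel on $\mathbb R^D$ with smoothness $\nu>2$ and $k(z,z)=1$. The density $p$ is bounded above and away from zero on $\mathcal C$.

These priors satisfy the derivative tail condition of Huang et al. (see Srinivas et al. 2010). We use three standard facts.

- The spectral density is comparable to $(1+|\omega|)^{-2\nu-D}$.
- The RKHS $H$ is the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm.
- Sample paths are $C^2$ (Da Costa et al. 2023). By Fernique's theorem, $\mathbb E\|f\|_{C^2(\mathcal X\times\mathcal C)}<\infty$.

Let $\mathcal E$ be the event that $g$ has a unique maximizer, that it is interior, and that $\nabla^2g(x^*)$ is negative definite.

## 3 Stochastic Bayesian Optimization with Averaged UCB

We treat both orders of averaging within one family.

**Definition 1.** Fix nonnegative sequences $b_t$, $\delta_t$ and $b_t'=\tilde O(1)$. In round $t$, the learner uses its data and internal randomness to choose a probability measure $q_t$ on $\mathcal C$. It also chooses a set $\mathcal B_t\ni q_t$ of probability measures on $\mathcal C$ with $\|q-q_t\|_1\le\delta_t$. Let $s_t(x)$ be the posterior standard deviation of $g_t(x)=\int f(x,c)\,q_t(\mathrm dc)$. After a fixed initial design, $x_t$ maximizes
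$$A_t(x)=\inf_{q\in\mathcal B_t}\int\big(\mu_t(x,c)+b_t\sigma_t(x,c)\big)\,q(\mathrm dc)+b_t's_t(x).\tag{1}$$

SBO-KDE has $b_t=\sqrt{\beta_t}$ and $b'_t=\delta_t=0$. DRBO-KDE differs by taking $\delta_t=t^{-2/(4+d)}$. Sample average approximation corresponds to a discrete $q_t$. The UCB of the average has $b_t=\delta_t=0$.

Define
$$\alpha=\frac{\nu}{2\nu+d},\qquad \kappa=\alpha\,\frac{2\nu-2+d}{2\nu-2}=\frac12+\frac{d}{2(\nu-1)(2\nu+d)}.\tag{2}$$
Then $\frac12<\kappa<1-\alpha<\frac{2+d}{4+d}$. In almost sure statements, constants may depend on the outcome, while powers of logarithms are deterministic.

### 3.1 The Lower Bound

The queries cannot concentrate quickly around any interior point.

**Proposition 1.** Suppose that Assumption 1 holds, $\liminf b_t>0$ and $\delta_t=\tilde O(t^{-\alpha/2})$. Fix $r>0$. Almost surely, uniformly over $y\in\mathcal X$ at distance at least $2r$ from $\partial\mathcal X$,
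$$\sum_{t\le T}|x_t-y|^2=\tilde\Omega(T^\kappa).$$

**Theorem 1.** Under the conditions of Proposition 1, and for every choice of the measures $q_t$, we have $R_T=\tilde\Omega(T^\kappa)$ almost surely on $\mathcal E$. Moreover, $\mathbb P(\mathcal E)>0$ and
$$\mathrm{BCR}(T)=\tilde\Omega(T^\kappa).$$

This covers both the logarithmic $\beta_t$ analyzed by Huang et al. and the constant used in their experiments.

The proof is in Appendix A.2, and its idea is as follows. If the queries cluster, $\sigma_t(x_t,c)$ is about $T^{-\alpha}$. Let $v$ be the posterior standard deviation of the slope. A step of length $\eta$ in either direction raises $\sigma_t$ to at least about $\eta v-T^{-\alpha}-\eta^2$. The two steps lose only $O(\eta^2)$ in posterior mean on average. Maximality of $x_t$ therefore forces $v^2=\tilde O(T^{-\alpha})$. However, the slope has smoothness $\nu-1$ in $c$, and a query informs it with weight $|x_t-x^*|^2$. Hence $v^2$ is at least about $R_T^{-(2\nu-2)/(2\nu-2+d)}$, and comparing the two bounds gives (2).

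### 3.2 Matching Upper Bounds

Let $\ell_t=\sqrt{(D_x+3)\log t}$, $\varepsilon_t=\|q_t-p\|_1+\delta_t$ and $\Delta_T=\sum_{t\le T}\varepsilon_t^2$.

**Theorem 2.** Suppose that Assumption 1 holds, $b_t=\tilde O(1)$, and $b_t+b'_t\ge\ell_t$ for large $t$. Suppose that, almost surely, $q_t$ has a density bounded by $\tilde O(1)$ and $\varepsilon_t=\tilde O(t^{-\alpha/2})$. Then the following hold almost surely on $\mathcal E$.

1. $R_T=\tilde O(T^{1-\alpha})$.
2. If $b_t=0$, then $R_T=\tilde O(\sqrt T+\Delta_T)$.
3. If $\liminf b_t>0$ and $b'_t\ge\ell_t$, then $R_T=\tilde O(T^\kappa+\Delta_T)$.
4. If $b'_t=0$, $D_x=1$, $\nu\le5/2$ and $d\le4$, then $R_T=\tilde O(T^\kappa+\Delta_T)$.

Take $q_t=p$ and $\delta_t=0$. Part 3 then shows that the almost sure exponent in Theorem 1 is optimal for every $\nu>2$, $D_x$ and $d$. Since $s_t(x)\le\int\sigma_t(x,c)\,q_t(\mathrm dc)$, the choice $b'_t=b_t$ at most doubles the bonus of SBO-KDE. Part 2 shows that deleting the averaged bonus lowers the exponent to $1/2$.

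Parts 1 and 2 adapt the localization arguments of Scarlett (2018), Cai, Gomes and Scarlett (2021) and Iwazaki (2025). The square in $\Delta_T$ is the usual effect of quadratic growth (Bonnans and Shapiro 2000). Parts 3 and 4 need a different argument, because optimism bounds regret by the size of the bonus, which is at least about $t^{-\alpha}$. We bound the gradient of the bonus instead, using the prior independence of $f(x,\cdot)$ and $\nabla_xf(x,\cdot)$. The details are in Appendices A.3 and A.4.

### 3.3 SBO-KDE and DRBO-KDE

Let $p\in C^2(\mathcal C)$ satisfy Assumption 1. Take the parameters of Huang et al., namely bandwidth $h\asymp t^{-1/(4+d)}$ and $\beta_t=4(D_x+1)\log t+O(1)$. Their analysis treats the KDE as a distribution on $\mathcal C$. Theorem 1 allows any way of arranging this. For the upper bounds, we reflect the Gaussian KDE at the faces of $\mathcal C$.

The bias is then $O(h)$ within distance $h\log t$ of the boundary and $O(h^2)$ elsewhere. Bernstein's inequality on a grid bounds the uniform fluctuation by $\tilde O((th^d)^{-1/2})$ almost surely. So the density is bounded, $\varepsilon_t=\tilde O(t^{-2/(4+d)})$ and $\Delta_T=\tilde O(T^{d/(4+d)})$. The conditions on $\delta_t$ and $\varepsilon_t$ hold if $\nu\le4$ or $d\le4$. Theorems 1 and 2 now give the following.

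**Corollary 1.** Let $\nu\le4$ or $d\le4$. Both algorithms have $\mathrm{BCR}(T)=\tilde\Omega(T^\kappa)$. Almost surely on $\mathcal E$, their regret lies between $\tilde\Omega(T^\kappa)$ and $\tilde O(T^{1-\alpha})$. It is $\tilde\Theta(T^\kappa)$ if $D_x=1$, $\nu\le5/2$ and $d\le4$. The same statements hold when the KDE is replaced by $p$.

Both exponents tend to $(2+d)/(4+d)$ as $\nu\downarrow2$. Thus no smaller exponent is valid for these algorithms over all the admitted Matérn priors, even when the density is known.

For $\nu=5/2$ and $D_x=1$, the exponents are as follows. The first row uses $\gamma_T=\tilde O(T^{D/(2\nu+D)})$ (Vakili, Khezeli and Picheny 2021).

| $D_c$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| BCR upper bound of Huang et al. | 9/14 | 11/16 | 13/18 | 3/4 |
| BCR lower bound, and exact exponent on $\mathcal E$ | 5/9 | 25/42 | 5/8 | 35/54 |
| UCB of the average with the same KDE, upper bound on $\mathcal E$ | 1/2 | 1/2 | 1/2 | 1/2 |

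## 4 Conclusion

Averaging a UCB over a continuous context costs regret $T^\kappa$ under a Matérn prior, and better density estimation cannot remove this cost. The lower bound concerns the family (1) with $b_t$ bounded away from zero, and exchanging the average and the confidence bound avoids it.

Two questions remain open. Our upper bounds hold almost surely on $\mathcal E$ with path-dependent constants, so they do not bound the BCR from above. Also, when $b'_t=0$ and the parameters lie outside the range of Theorem 2(4), we place the exponent only in $[\kappa,1-\alpha]$.

## Appendix A: Detailed Proofs

We write $a\lesssim b$ for $a\le Lb$, where $L=C(\log T)^K$. Here $K$ is deterministic and $C$ is almost surely finite. Neither depends on $T$, on $t\le T$, or on the points, functions and scales in a statement. Both may change between lines. We take $T$ large and absorb finitely many early rounds into $C$.

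### A.1 Estimates of the Posterior Variance

Unmarked norms and inner products are those of $H$. Let $\phi(z)=k(z,\cdot)$, and let $\partial_i$ denote a partial derivative in $x$. Since $\nu>2$, the map $\phi$ has two bounded continuous derivatives in $H$. Put
$$M_t=I+\sigma^{-2}\sum_{j<t}\phi(z_j)\otimes\phi(z_j),\qquad \langle h,h'\rangle_t=\langle h,M_t^{-1}h'\rangle .$$
This inner product is the posterior covariance of the functionals represented by $h$ and $h'$. In particular $\sigma_t(z)=\|\phi(z)\|_t$, and
$$\|h\|_t^2=\sup_{u\ne0}\frac{\langle h,u\rangle^2}{\langle u,M_tu\rangle}\le\|h\|^2.\tag{3}$$

We first remove the randomness of the contexts. Define
$$Q_t(u)=\|u\|^2+\sum_{j<t}\|u(x_j,\cdot)\|^2_{L^2(\mathcal C)}.$$

**Lemma 1.** Almost surely, $Q_t(u)\lesssim\langle u,M_tu\rangle\lesssim Q_t(u)$ for all $u\in H$.

*Proof.* We use the following consequence of the trace exponential supermartingale of Tropp (2011). Let $X_j$ be adapted and $Z_j$ predictable symmetric $N\times N$ matrices with $\log\mathbb E[e^{X_j}\mid\text{past}]\preceq Z_j$. Then the largest eigenvalue of $\sum_{j<t}(X_j-Z_j)$ exceeds $y$ with probability at most $Ne^{-y}$.

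Fix $t$. Let $\Pi$ project onto the span of $\phi$ over a grid of mesh $1/t$ in $\mathcal X\times\mathcal C$. Its rank is at most $(t+1)^D$, and $|u(z)-\Pi u(z)|\le C\|u\|/t$ on that domain.

Let $Y_j=\Pi\phi(z_j)\otimes\Pi\phi(z_j)$, and let $\bar Y_j$ be its mean over $c_j\sim p$. Since $0\preceq Y_j\preceq I$, we may take $X_j=\pm Y_j$ and $Z_j=(e^{\pm1}-1)\bar Y_j$. With $y=(D+2)\log t$, Borel–Cantelli gives, for all large $t$,
$$(1-e^{-1})\sum_{j<t}\bar Y_j-yI\preceq\sum_{j<t}Y_j\preceq(e-1)\sum_{j<t}\bar Y_j+yI .$$
Evaluate these forms at $u$, and use the approximation bound and the two bounds on $p$. ∎

**Lemma 2.** For all $x\in\mathcal X$, $c,c'\in\mathcal C$ and $i$:

(a) $\sigma_t(x,c)\lesssim\sigma_t(x,c')$ and $\|\partial_i\phi(x,c)\|_t\lesssim\|\partial_i\phi(x,c')\|_t$.

(b) $\sigma_t(x,c)\gtrsim t^{-\alpha}$.

(c) $\|\partial_i\phi(x,c)\|_t^2\gtrsim\big(1+\sum_{j<t}|x_j-x|^2\big)^{-\alpha/\kappa}$.

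*Proof.* By Lemma 1, we may use $Q_t(u)$ as the denominator in (3).

(a) There is one extension operator that is bounded from $H^m(\mathcal C)$ to $H^m(\mathbb R^d)$ for every integer $m\ge0$ (Stein 1970, Chapter VI). Restrict $u(x,\cdot)$ to $\mathcal C$, extend it, and translate it to obtain $\tilde u$ with $\tilde u(\cdot,c')=u(\cdot,c)$. This map commutes with derivatives in $x$. It is therefore bounded on every $H^m(\mathbb R^D)$, and on $H$ by interpolation. Together with the case $m=0$ on each slice, this gives $Q_t(\tilde u)\le CQ_t(u)$. Both claims follow.

(b) Let $\psi$ be smooth and supported in the unit ball, with $\psi(0)=1$. For $z=(x,c)$ and $\lambda\le1$, the function $u(z')=\psi((z'-z)/\lambda)$ has $u(z)=1$ and $Q_t(u)\le C(\lambda^{-2\nu}+t\lambda^d)$. Take $\lambda=t^{-1/(2\nu+d)}$.

(c) Let $S=1+\sum_{j<t}|x_j-x|^2$. The function $u(z')=(x'_i-x_i)\psi((z'-z)/\lambda)$ has $\partial_iu(z)=1$ and $Q_t(u)\le C(\lambda^{2-2\nu}+S\lambda^d)$. Take $\lambda=S^{-1/(2\nu-2+d)}$. ∎

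The next two lemmas are standard approximation and elliptical potential estimates.

**Lemma 3.** For $y\in\mathcal X$ and $0<\lambda\le2\sqrt{D_x}$, there is a subspace $V(y,\lambda)\subset H$ of dimension at most $C\lambda^{-d}$ with the following property. If $|x-y|\le\lambda$ and $c\in\mathcal C$, then $\phi(x,c)$ is within $C\lambda^\nu$ of it, and $\partial_i\phi(x,c)$ is within $C\lambda^{\nu-1}$.

*Proof.* Represent $\phi(z)$ as $e^{\mathrm i\omega\cdot z}$ in $L^2$ of the spectral measure. Cover the region by $C\lambda^{-d}$ balls of radius $2\lambda$, and fix an integer $m>\nu$. For each center $z_0$, include the functions $(\mathrm i\omega)^a e^{\mathrm i\omega\cdot z_0}\mathbf 1\{|\omega|\le1/\lambda\}$ for multi-indices $|a|<m$. By Taylor's theorem, the squared error for a derivative of order $l\in\{0,1\}$ is at most
$$C\int|\omega|^{2l}\min(1,\lambda|\omega|)^{2(m-l)}|\omega|^{-2\nu-D}\,\mathrm d\omega\le C\lambda^{2\nu-2l}.\qquad∎$$

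**Lemma 4.** Let $J\subset\{1,\dots,T\}$, and let $Y_t$, $t\in J$, be positive operators of trace at most $C$. Let $V$ be a finite-dimensional subspace, and let $P$ project onto $V^\perp$. Then
$$\sum_{t\in J}\operatorname{tr}\Big[Y_t\Big(I+\sum_{j\in J,\,j<t}Y_j\Big)^{-1}\Big]\lesssim\dim V+\sum_{t\in J}\operatorname{tr}(PY_tP).$$

*Proof.* Each term is at most a constant times the corresponding increment of $\log\det(I+\sum Y_j)$. Apply Fischer's determinant inequality to $V\oplus V^\perp$. The final log-determinant is at most $\dim V\cdot\log(1+CT)+\sum_t\operatorname{tr}(PY_tP)$. ∎

Define
$$\tau_t=\max_c\sigma_t(x_t,c),\qquad v_t=\max_{i,c}\|\partial_i\phi(x_t,c)\|_t .$$
Suppose that $|x_t-y|\le\eta$ for all $t\in J$. Cover this ball by balls of radius $\lambda$ and add their subspaces from Lemma 3. Lemma 2(a) gives $\tau_t\lesssim\sigma_t(z_t)$. Hence Lemma 4, with $Y_t=\sigma^{-2}\phi(z_t)\otimes\phi(z_t)$, yields
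$$\sum_{t\in J}\tau_t^2\lesssim(1+\eta/\lambda)^{D_x}\lambda^{-d}+|J|\lambda^{2\nu}.\tag{4}$$

### A.2 Proof of the Lower Bound

Let $\bar\mu_t(x)$ and $\bar\sigma_t(x)$ be the $q_t$-averages of $\mu_t(x,\cdot)$ and $\sigma_t(x,\cdot)$. The norm $\|\mu_t\|_{C^2}$ is bounded by the posterior expectation of $\|f\|_{C^2}$, which is a nonnegative martingale. Thus $\sup_t\|\mu_t\|_{C^2}<\infty$ almost surely.

By (3), $\sigma_t$ and $s_t$ are $C$-Lipschitz. An infimum preserves a common Lipschitz bound, so
$$A_t-(\bar\mu_t+b_t\bar\sigma_t+b_t's_t)\quad\text{is }C(1+b_t)\delta_t\text{-Lipschitz}.\tag{5}$$

The next lemma is a second-difference argument of the Landau–Glaeser type.

**Lemma 5.** Under the conditions of Proposition 1, if $x_t$ has distance at least $r$ from $\partial\mathcal X$, then $v_t^2\lesssim\tau_t$.

*Proof.* Let $x_\pm$ be obtained from $x_t$ by changing coordinate $i$ by $\pm\eta$, where $\eta\le r$. Taylor's theorem and the triangle inequality give
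$$\sigma_t(x_\pm,c)\ge\eta\|\partial_i\phi(x_t,c)\|_t-\tau_t-C\eta^2 .$$
The second difference of $\bar\mu_t$ is at least $-C\eta^2$, and that of $s_t$ is at least $-2\tau_t$. Maximality gives $A_t(x_+)+A_t(x_-)-2A_t(x_t)\le0$. Using (5) and dividing by $b_t$, we obtain
$$\eta\int\|\partial_i\phi(x_t,c)\|_t\,q_t(\mathrm dc)\lesssim\tau_t+\eta^2+\delta_t\eta .$$
Take $\eta=r\sqrt{\tau_t}$. Whatever $q_t$ is, Lemma 2(a) gives $v_t\lesssim\sqrt{\tau_t}+\delta_t$. Finally, $\delta_t^2\lesssim t^{-\alpha}\lesssim\tau_t$ by Lemma 2(b). ∎

*Proof of Proposition 1.* Let $S=\sum_{t\le T}|x_t-y|^2$. We may assume $S\le T^\kappa$. The set
$$J=\{t\in(T/2,T]:|x_t-y|^2\le4S/T\}$$
has at least $T/4$ elements. Put $\lambda=T^{-\alpha/\nu}$. Since $1-\kappa>\alpha>2\alpha/\nu$, these queries lie within $2\lambda$ of $y$. For large $T$, they have distance at least $r$ from the boundary.

By (4), $\sum_{t\in J}\tau_t^2\lesssim T^{1-2\alpha}$. So some $t\in J$ has $\tau_t\lesssim T^{-\alpha}$. For this $t$,
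$$\sum_{j<t}|x_j-x_t|^2\le2S+2T|x_t-y|^2\le10S.$$
Lemmas 2(c) and 5 now give
$$(1+10S)^{-\alpha/\kappa}\lesssim v_t^2\lesssim\tau_t\lesssim T^{-\alpha}.$$
Hence $S\gtrsim T^\kappa$. ∎

*Proof of Theorem 1.* On $\mathcal E$, compactness and Taylor's theorem give $g(x^*)-g(x)\asymp|x-x^*|^2$ on $\mathcal X$. Apply Proposition 1 with $y=x^*$ and a small rational $r$.

Let $x_0$ be the center of $\mathcal X$. The function $-|x-x_0|^2$ agrees on $\mathcal X\times\mathcal C$ with an element of $H$. It therefore lies in the support of the Gaussian law of $f$ in $C^2$. A small $C^2$ neighborhood of it is contained in $\mathcal E$, so $\mathbb P(\mathcal E)>0$. Since $R_T\ge0$, Fatou's lemma gives the bound on the BCR. ∎

### A.3 Proof of Theorem 2, Parts 1–3

Work on $\mathcal E$. Put $\rho_t=|x_t-x^*|$ and $S=\sum_{t\le T}\rho_t^2$, so that $R_T\asymp S$.

Given the past, $g_t(x)$ is $\mathcal N(\bar\mu_t(x),s_t(x)^2)$. On a grid of mesh $t^{-1/2}$, the bound $|g_t-\bar\mu_t|\le\ell_ts_t$ fails with probability $O(t^{-3/2})$. By Borel–Cantelli and Lipschitz continuity, it holds on all of $\mathcal X$ with additive error $\tilde O(t^{-1/2})$.

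Also, $g_t-g$ is $C\varepsilon_t$-Lipschitz. Combining these facts with (5) and $A_t(x)\le A_t(x_t)$ gives, for every $x$,
$$\begin{aligned}g(x)-g(x_t)\le{}& b_t\big(\bar\sigma_t(x_t)-\bar\sigma_t(x)\big)+(\ell_t-b'_t)s_t(x)\\&+L\big(s_t(x_t)+t^{-1/2}+\varepsilon_t|x-x_t|\big).\end{aligned}\tag{6}$$

**Lemma 6.** For $0<\lambda\le1$,
$$\#\{t\le T:\rho_t>\lambda\}\lesssim\lambda^{-2/\alpha},\qquad \sum_{\rho_t>\lambda}\rho_t^2\lesssim\lambda^{-2-2d/\nu},\qquad \sum_{\rho_t>\lambda}\rho_t^{2\nu}\lesssim\lambda^{-d}.$$
Moreover, $\sum_{t\le T}s_t(x_t)\lesssim\sqrt T$.

*Proof.* Take $x=x^*$ in (6). Since $s_t\le\bar\sigma_t$ and $\ell_t-b_t'\le b_t$, Lemma 2(b) gives
$$\rho_t^2\lesssim\tau_t+t^{-1/2}+\varepsilon_t^2\lesssim\tau_t .$$
For the shell $J=\{t:\eta/2<\rho_t\le\eta\}$, inequality (4) at scale $\lambda'$ yields
$$|J|\eta^4\le L\big((1+\eta/\lambda')^{D_x}\lambda'^{-d}+|J|\lambda'^{2\nu}\big).$$
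Choose $\lambda'^{2\nu}=\eta^4/(2L)$. Since $\nu>2$, we have $\eta/\lambda'\lesssim1$. Thus $|J|\lesssim\eta^{-4-2d/\nu}=\eta^{-2/\alpha}$. Summing over dyadic shells proves the first three bounds. For the third, use $2\nu-4-2d/\nu\ge-d$.

Let $G=H^{\nu+D/2}(\mathbb R^{D_x})$, which is a Matérn RKHS of smoothness $\nu+d/2$. For $u\in H$ and $w(x)=\int u(x,c)\,q_t(\mathrm dc)$, Cauchy–Schwarz and the density bound give
$$\|w\|_G^2+\sum_{j<t}w(x_j)^2\lesssim Q_t(u).\tag{7}$$
By (3) and Lemma 1, $s_t$ is therefore at most $L$ times the posterior standard deviation of a context-free GP with RKHS $G$ and unit noise.

On a ball of radius $\eta$, the proof of Lemma 3 approximates the features of $G$ to error $C\eta^{\nu+d/2}$ by a space of bounded dimension. For each shell, Lemma 4 then gives
$$\sum_{t\in J}s_t(x_t)^2\lesssim1+|J|\eta^{2\nu+d}\lesssim1,$$
because $2\nu+d\ge2/\alpha$. The same holds for the inner ball $\rho_t\le T^{-\alpha/2}$, using $|J|\le T$. Sum over these $O(\log T)$ sets and apply Cauchy–Schwarz. ∎

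*Proof of parts 1 and 2.* Lemma 6 gives $S\lesssim T\lambda^2+\lambda^{2-2/\alpha}$. Taking $\lambda=T^{-\alpha/2}$ proves part 1. If $b_t=0$, then (6) gives $\rho_t^2\lesssim s_t(x_t)+t^{-1/2}+\varepsilon_t^2$. Summing proves part 2. ∎

The next lemma is the main step toward the exponent $\kappa$.

**Lemma 7.** Suppose also that $\liminf b_t>0$. Let $0<\theta\le1$, and define $\lambda$ by $\lambda^{2\nu-2}=\theta T^{-\alpha}$. Uniformly in $\theta$,
$$\sum_{\rho_t>\lambda}\rho_t^2+\sum_{\rho_t\le\lambda}|\nabla\bar\sigma_t(x_t)|^2\lesssim\theta^{-\kappa/\alpha}T^\kappa+\theta S .$$

*Proof.* By Lemma 6, the first sum is $\lesssim\lambda^{-(2\nu-2+d)}=\theta^{-\kappa/\alpha}T^\kappa$.

Let $V$ be the sum of the spaces $V(x^*,2^l\lambda)$ over $l\ge0$ with $2^l\lambda\le2\sqrt{D_x}$. Let $P$ project onto $V^\perp$. Then $\dim V\le C\lambda^{-d}$ and
$$\|P\partial_i\phi(x,c)\|\le C\max(\lambda,|x-x^*|)^{\nu-1}.$$
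Put $\Gamma=\lambda^{-d}+\lambda^{2\nu-2}S$. Integrating along segments and using Lemma 6, we obtain
$$\sum_{j\le T}\max_c\big\|P\big(\phi(x_j,c)-\phi(x^*,c)\big)\big\|^2\lesssim\Gamma.\tag{8}$$

*Step 1: compare each query with the mean of the earlier ones.* For $t\ge2$, define
$$a_t(c)=\frac1{t-1}\sum_{j<t}\phi(x_j,c),\qquad e_t(c)=\phi(x_t,c)-a_t(c).$$
Let $Y_t=\int e_t(c)\otimes e_t(c)\,\mathrm dc$ and $U_t=\int\|e_t(c)\|_t^2\,\mathrm dc=\operatorname{tr}(Y_tM_t^{-1})$.

For real numbers $y_j$ with running means $\bar y_j$, and for any $y$,
$$\tfrac12\sum_{j=2}^n(y_j-\bar y_{j-1})^2\le\sum_{j=2}^n\tfrac{j-1}{j}(y_j-\bar y_{j-1})^2=\sum_{j\le n}(y_j-\bar y_n)^2\le\sum_{j\le n}(y_j-y)^2 .$$
Apply this to $y_j=u(x_j,c)$ and integrate over $c$. The choice $y=0$ and Lemma 1 give $I+\sum_{j<t}Y_j\preceq LM_t$. Next choose $y=u(x^*,c)$ and sum over $u$ in an orthonormal basis of $V^\perp$. By (8), this gives $\sum_t\operatorname{tr}(PY_tP)\lesssim\Gamma$. Lemma 4 now yields
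$$\sum_{t\le T}U_t\lesssim\Gamma.\tag{9}$$

*Step 2: two bounds for the mean.* Let $u\in H$. Applying Jensen's inequality and Lemma 1 to the function $M_t^{-1}u$ gives
$$\int\langle a_t(c),u\rangle_t^2\,\mathrm dc\le\frac{Q_t(M_t^{-1}u)}{t-1}\lesssim\frac{\|u\|_t^2}{t}.\tag{10}$$
Put $N=M_t-I$. Then $\langle a_t,u\rangle_t=\langle a_t,u\rangle-\langle a_t,Nu\rangle_t$ and $\|Nu\|_t^2\le\langle u,Nu\rangle$. Use Jensen's inequality for the first term and (10) for the second. This gives
$$\int\langle a_t(c),u\rangle_t^2\,\mathrm dc\lesssim\frac1t\sum_{j<t}\Big(\|u(x_j,\cdot)\|_{L^2(\mathcal C)}^2+u(z_j)^2\Big).\tag{11}$$

*Step 3: the covariance of value and slope.* Fix $t\ge2$ with $\rho_t\le\lambda$, and let $h(c)=\partial_i\phi(x_t,c)$. Let $H_0\subset H$ consist of the functions that vanish on $\{x_t\}\times\mathcal C$. The kernel is even in each coordinate of $z-z'$, so $h(c)\in H_0$.

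Let $P'$ project onto $W=H_0\cap V^\perp$. Write $h_1=P'h$ and $h_0=h-h_1$. Then
$$\|h_1(c)\|\le C\lambda^{\nu-1},\qquad \|h_0(c)\|_t\le v_t+C\lambda^{\nu-1}.$$

Every $h_0(c)$ lies in $H_0\ominus W$, whose dimension is at most $\dim V\le C\Gamma$. Sum (10) over a $\langle\cdot,\cdot\rangle_t$-orthonormal basis of this space. Cauchy–Schwarz gives
$$\int|\langle a_t(c),h_0(c)\rangle_t|\,\mathrm dc\lesssim(v_t+\lambda^{\nu-1})\sqrt{\Gamma/t}.$$

Since $P'\phi(x_t,c)=0$, we have $\|P'\phi(x_j,c)\|\le\|P(\phi(x_j,c)-\phi(x_t,c))\|$. So (8) implies
$$\sum_{j<t}\max_c\|P'\phi(x_j,c)\|^2\lesssim\Gamma+t\lambda^{2\nu-2}\rho_t^2 .$$
Sum (11) over a $\langle\cdot,\cdot\rangle$-orthonormal basis of $W$. Cauchy–Schwarz gives
$$\int|\langle a_t(c),h_1(c)\rangle_t|\,\mathrm dc\lesssim\lambda^{\nu-1}\sqrt{\Gamma/t}+\lambda^{2\nu-2}\rho_t .$$

Finally, $\int|\langle e_t(c),h(c)\rangle_t|\,\mathrm dc\le v_t\sqrt{U_t}$. Adding the three bounds,
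$$\int|\langle\phi(x_t,c),h(c)\rangle_t|\,\mathrm dc\lesssim(v_t+\lambda^{\nu-1})\sqrt{U_t+\Gamma/t}+\lambda^{2\nu-2}\rho_t .$$

*Step 4: summation.* We have
$$\partial_i\bar\sigma_t(x_t)=\int\frac{\langle\phi(x_t,c),h(c)\rangle_t}{\sigma_t(x_t,c)}\,q_t(\mathrm dc).$$
Lemma 2 gives $\sigma_t(x_t,c)\gtrsim\tau_t\gtrsim T^{-\alpha}$, and hence $\lambda^{2\nu-2}\lesssim\theta\tau_t$. For large $T$, the point $x_t$ is bounded away from $\partial\mathcal X$, so $v_t^2\lesssim\tau_t$ by Lemma 5. With the density bound on $q_t$, Step 3 gives
$$|\nabla\bar\sigma_t(x_t)|^2\lesssim T^\alpha(U_t+\Gamma/t)+\theta^2\rho_t^2 .$$
By (9), the sum over $t$ is $\lesssim T^\alpha\Gamma+\theta S=\theta^{-d/(2\nu-2)}T^\kappa+2\theta S$. Since $d/(2\nu-2)<\kappa/\alpha$, the lemma follows. ∎

*Proof of part 3.* Let $\lambda$ be as in Lemma 7, and suppose $\rho_t\le\lambda$. By Cauchy–Schwarz,
$$\sigma_t(x,c)\ge\langle\phi(x,c),\phi(x_t,c)\rangle_t/\sigma_t(x_t,c).$$
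Expanding $\phi$ at $x_t$ and averaging gives
$$\bar\sigma_t(x)\ge\bar\sigma_t(x_t)+\nabla\bar\sigma_t(x_t)\cdot(x-x_t)-C|x-x_t|^2 .$$

Take $x=x_t+\zeta(x^*-x_t)$ with $0<\zeta\le1$. Since $g$ is concave near $x^*$, we have $g(x)-g(x_t)\ge\zeta\rho_t^2/C$. Thus (6) implies
$$\zeta\rho_t^2\le L\Big(\zeta\rho_t\big(|\nabla\bar\sigma_t(x_t)|+\varepsilon_t\big)+\zeta^2\rho_t^2+s_t(x_t)+t^{-1/2}\Big).$$
Choosing $\zeta=1/(2L)$ gives
$$\rho_t^2\lesssim|\nabla\bar\sigma_t(x_t)|^2+\varepsilon_t^2+s_t(x_t)+t^{-1/2}.$$
Lemmas 6 and 7 then yield
$$S\le L\big(\theta^{-\kappa/\alpha}T^\kappa+\theta S+\Delta_T\big),\tag{12}$$
where $L$ does not depend on $\theta$. Take $\theta=1/(2L)$. ∎

### A.4 Proof of Theorem 2, Part 4

Now $D_x=1$, and we translate so that $x^*=0$. We show that the exploration forced by Proposition 1 already determines $g_t'$ accurately enough. Let $\vartheta=1/2$ if $d=1$ and $\vartheta=1$ otherwise. Sobolev embedding gives $G\subset C^{2,\vartheta}$.

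**Lemma 8.** There is $\gamma>0$ such that every $w$ with $\|w\|_G^2+\sum_{j\le t}w(x_j)^2\le1$ satisfies
$$|w'(0)|^2\lesssim t^{\kappa-1},\qquad |w''(0)|\lesssim t^{-\gamma}.$$

*Proof.* Take $t$ large. All logarithmic factors in this proof are in $t$. Put
$$\chi=\frac{\kappa\nu}{\nu+d},\qquad \xi=\frac{\chi}{1-\kappa}.$$
Since $\kappa<1-\alpha$, we have $\chi<\alpha<1-\kappa$ and $\xi<1$.

Let $\eta_n=n^{-\chi/2}(\log n)^{K_1}$ and $J_n=\{j\le n:|x_j|\le\eta_n\}$. Lemma 6 with horizon $n$ gives $|J_n|\ge n/2$ for large $n$. If $K_1$ is large, it also makes $\sum_{j\le n,\,j\notin J_n}x_j^2$ at most one eighth of the lower bound in Proposition 1. Apply that proposition at the mean $y$ of the points in $J_n$. Since $(x_j-y)^2\le4x_j^2$ outside $J_n$, we obtain
$$\min_y\sum_{j\in J_n}(x_j-y)^2\gtrsim n^\kappa.\tag{13}$$

Choose $n$ with $n^{\kappa-1}\asymp\eta_t^2(\log t)^{K_2}$, where $K_2$ is fixed below. Then $n=\tilde\Theta(t^\xi)$, so $n\le t$ and $\eta_t\le\eta_n$. Put
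$$w_1=|w'(0)|,\qquad w_2=\max\big(|w''(0)|,\,C\eta_n^\vartheta\big),$$
with $C$ large enough that $|w''-w''(0)|\le w_2/2$ on $[-\eta_n,\eta_n]$.

If $w_1\ge4w_2\eta_t$, then $|w(x_j)-w(x_{j'})|\ge w_1|x_j-x_{j'}|/2$ for $j,j'\in J_t$. Summing squares over pairs and using (13) gives $w_1^2t^\kappa\lesssim1$. So in every case,
$$w_1\lesssim t^{-\kappa/2}+w_2\eta_t.\tag{14}$$

Suppose that $w_2=|w''(0)|$. Then, on $[-\eta_n,\eta_n]$,
$$w_2x^2/4\le|w(x)|+|w(0)|+w_1|x|.$$
Some $j\in J_t$ has $w(x_j)^2\le2/t$, so $|w(0)|\le\sqrt{2/t}+w_1\eta_t+w_2\eta_t^2$. Let $\varrho^2$ be the mean of $x_j^2$ over $J_n$. By (13), $\varrho^2\gtrsim n^{\kappa-1}$, so $\varrho\ge\eta_t$ for large $K_2$. Averaging the last display over $J_n$ and using (14) gives
$$w_2\varrho^2\le L\big(n^{-1/2}+t^{-\kappa/2}\varrho+w_2\eta_t\varrho\big).$$
The factor $L$ does not depend on $K_2$. Fix $K_2$ so that $L\eta_t\le\varrho/2$. Then $w_2\lesssim n^{1/2-\kappa}$.

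Whichever term defines $w_2$, we have shown that $w_2\lesssim t^{-\gamma}$, where $2\gamma=\xi\min(\vartheta\chi,2\kappa-1)$. By (14), it remains to check that $\chi+2\gamma\ge1-\kappa$. This is equivalent to
$$\frac{\xi\kappa}{1-\kappa}\ge1\qquad\text{and}\qquad\xi(1+\vartheta\xi)\ge1.$$

For $\nu\le5/2$ and $d\le4$, we have $(\nu-2)d\le2\nu(3-\nu)$. Hence
$$\frac{\kappa}{1-\kappa}=1+\frac{2d}{2\nu(\nu-1)+(\nu-2)d}\ge1+\frac d{2\nu}.$$
The first condition follows from $(1+d/(2\nu))^2\ge1+d/\nu$. The display also gives $\xi\ge(4+d)/(4+2d)$. Thus $\xi\ge5/6$ when $\vartheta=1/2$, and $\xi\ge2/3$ when $\vartheta=1$. The second condition holds in both cases. ∎

*Proof of part 4.* By (3), (7) and Lemmas 1 and 8, the posterior standard deviation of $g_t'(x_t)$ is
$$\lesssim t^{(\kappa-1)/2}+(t^{-\gamma}+\rho_t^\vartheta)\rho_t .$$
Both $x_t$ and $q_t$ are determined before the observation in round $t$. Gaussian tails and Borel–Cantelli therefore give the same bound for $|g'_t(x_t)-\bar\mu_t'(x_t)|$.

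Let $\lambda$ be as in Lemma 7, and suppose $\rho_t\le\lambda$. Then $x_t$ is an interior maximizer of $A_t$, so (5) gives $|\bar\mu_t'(x_t)+b_t\bar\sigma_t'(x_t)|\lesssim\delta_t$. Since $|g'(x_t)|\ge\rho_t/C$,
$$\rho_t\lesssim|\bar\sigma_t'(x_t)|+\varepsilon_t+t^{(\kappa-1)/2}+(t^{-\gamma}+\lambda^\vartheta)\rho_t .$$
For $t\ge\sqrt T$, the last coefficient is polynomially small in $T$, so that term can be absorbed into the left side. The earlier rounds contribute at most $\sqrt T$ to $S$. Squaring, summing and applying Lemma 7 gives (12). Taking $\theta=1/(2L)$ completes the proof. ∎
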